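# Tight Finite-Sample Bounds for Binary Hypothesis Testing via Logarithmically Many Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal Type II error $\beta_n(\varepsilon)$ for testing $P_0^n$ against $P_1^n$ at level $\varepsilon$. Bruno, Vandenbroucque and Esposito recently bounded it from below using Rényi divergences of order above one, in both directions. Even after optimisation over all orders, their converse is exponentially loose below the critical rate and polynomially loose above it. We derive an explicit finite-sample converse and a matching achievability bound from the same divergences at only $k$ orders. When $k$ is a large enough multiple of $\log n$, the two bounds determine $\beta_n(\varepsilon)$ to any prescribed relative accuracy, simultaneously for all $\varepsilon\le 1/2$. They determine $1-\beta_n(\varepsilon)$ to the same accuracy in the strong converse regime, up to a rate set by the available orders. The number of orders is optimal up to a constant factor, even among arbitrary continuous statistics of the pair. For bounded log-likelihood ratios the threshold is sharp: $(1+o(1))\log n/\log\log n$ divergences are necessary and sufficient.

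## I. Introduction

In simple binary hypothesis testing, $n$ independent observations are drawn either from $P_0$ or from $P_1$, and a test must say which. The asymmetric formulation caps the probability of wrongly rejecting $P_0$ at $\varepsilon$. It then asks for the least probability $\beta_n(\varepsilon)$ of wrongly accepting $P_0$.

The exponential behaviour is classical. For $\varepsilon=e^{-nr}$, the optimal error tends to zero if $r<D(P_1\|P_0)$ and to one if $r>D(P_1\|P_0)$ [2], [3]. At finite $n$, one would like bounds that are computed from a few one-sample divergences and are accurate on both sides of this threshold.

Bruno, Vandenbroucque and Esposito [1, Theorem 1] proved that $\beta_n(\varepsilon)\ge\beta_n^{\rm R}(\varepsilon)$, where $\beta_n^{\rm R}(\varepsilon)$ is the supremum over $\lambda>1$ and $c>0$ of the larger of

$$
\frac{e^{(\lambda-1)c}-\big(e^{nD_\lambda(P_1\|P_0)}(1-\varepsilon+\varepsilon e^{\lambda c})\big)^{\frac{\lambda-1}{\lambda}}}{e^{(\lambda-1)c}-1},
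\qquad
\frac{e^{-nD_\lambda(P_0\|P_1)}\big(\varepsilon+(1-\varepsilon)e^{(\lambda-1)c}\big)^{\frac{\lambda}{\lambda-1}}-1}{e^{\lambda c}-1}.
\tag{1}
$$

This bound tensorises each divergence separately and keeps the best result. We combine the divergences before tensorising. Their values at $k$ orders single out a pair of distributions on at most $k+1$ letters, and we compare its testing problem with the original one.

### A. Contributions

We assume that some Rényi divergence of order above one is finite in both directions.

- We give explicit lower and upper bounds on $\beta_n(\varepsilon)$, valid for every $n$ and $\varepsilon$, that depend on only $2k$ Rényi divergences (Theorem 1).
- We show that $O(\log n)$ orders make these bounds agree to any fixed relative accuracy (Theorem 2). The estimate is uniform in $\varepsilon$, including at the critical rate, and needs no lattice or non-lattice assumption.
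- For an arbitrary number of integer orders, we identify the best converse ($k$ odd) or achievability bound ($k$ even) that the data allow. The loss is at most a factor two in each error, for all $n$ and $k$ (Theorem 3).
- We prove that no shorter list of continuous statistics can replace the Rényi divergences. The length is optimal in order in general, and in leading constant for bounded log-likelihood ratios (Theorem 4).

Section II discusses earlier work and Section III fixes notation. Section IV states the bounds, Section V shows how many divergences are needed, and Section VI compares the bounds with (1). Proofs are in the appendices.

## II. Related Work

The converse (1) follows from data processing applied to the output of the test. Riess *et al.* [4] showed that the envelope of such bounds is optimal when one knows only an upper bound on the Rényi divergence at each order. We go beyond this envelope by using exact values together with the product structure.

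The Berry–Esseen theorem determines the optimal error up to a constant factor at a fixed rate. See Lungu and Kontoyiannis [5] for rates below the threshold, and Cheng and Nakiboğlu [6] for rates above it. These bounds use moments of a tilted distribution that changes with the rate, and their constants do not tend to one. Saddlepoint expansions [7] give the limiting constant for a fixed pair, but they are asymptotic approximations and depend on whether the log-likelihood ratio is lattice. For total variation between product measures, a formula accurate up to universal constants was recently found in [8].

Galke, van Luijk and Wilming [9] proved that the full family of Rényi divergences determines a pair up to statistical equivalence. Zhu, Dong and Wang [10] recover the testing trade-off by Fourier inversion from the entire characteristic function of the log-likelihood ratio. Our results quantify how many real-order values suffice for $n$ samples.

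Several of our tools are borrowed. Moment matching by a few atoms belongs to the theory of Chebyshev systems [11], and is a standard way to approximate Gaussian mixtures with logarithmically many components [12]. Our treatment of high frequencies follows Esseen's method for concentration functions [13]. Theorem 3 combines the sign-change method of Karlin and Novikoff [14] with smoothing by independent noise, as in [15]. It is similar in spirit to the binomial comparisons of Bentkus [16] and of Kairouz, Oh and Viswanath [17]. The use of the Borsuk–Ulam theorem in Theorem 4 comes from nonlinear approximation theory [18].

## III. Preliminaries and Notation

Let $P_0\ne P_1$ be mutually absolutely continuous. Write $L=dP_1/dP_0$ and $L_n=dP_1^n/dP_0^n$. Unmarked expectations are under the null hypothesis. Over randomised tests $\phi$, define

$$
\beta_n(\varepsilon)=\inf\{\mathbb E_{P_1^n}[1-\phi]:\mathbb E_{P_0^n}[\phi]\le\varepsilon\}.
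$$

The Neyman–Pearson lemma gives, for every $\varepsilon>0$,

$$
\beta_n(\varepsilon)=\sup_{\gamma>0}\{G_n(\gamma)-\gamma\varepsilon\},\qquad G_n(\gamma):=\mathbb E\min\{L_n,\gamma\}.
\tag{2}
$$

### A. Divergences

Let $h(z)=\mathbb E L^z$. For $\lambda>1$, the Rényi divergences are given by

$$
h(\lambda)=e^{(\lambda-1)D_\lambda(P_1\|P_0)},\qquad h(1-\lambda)=e^{(\lambda-1)D_\lambda(P_0\|P_1)}.
$$

Fix an order $\nu>1$ at which both are finite. Then $h$ is analytic in the strip $1-\nu<\operatorname{Re}z<\nu$. Put

$$
d=h(\nu)+h(1-\nu)-2,\qquad H=1-h(1/2),\qquad \bar n=2+nH.
$$

Here $H=\frac12\mathbb E(\sqrt L-1)^2\le1$ is the squared Hellinger distance, and $\bar n$ is an effective sample size.

**Definition 1.** The class $\mathcal P(\nu,A)$ consists of the pairs with $d\le AH$.

Every pair under consideration belongs to such a class. A single $A=A(\nu,B)$ covers all pairs with $|\log L|\le B$, because $d=\mathbb E[(L^\nu-1)(1-L^{1-\nu})]$ and the integrand is then at most a constant times $(\sqrt L-1)^2$. In particular, the two hypotheses may be arbitrarily close.

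For real $s$ in the strip, let $dW_s=L^s\,dP_0/h(s)$. Let $m_s$ and $V_s$ be the mean and variance of $\log L$ under $W_s$. They are the first two derivatives of $\log h$. Set

$$
r_s=D(W_s\|P_0)=sm_s-\log h(s)=\int_0^s tV_t\,dt,\qquad E_s=D(W_s\|P_1)=r_s-m_s.
\tag{3}
$$

The critical rate is $r_1=D(P_1\|P_0)$.

### B. The reduced pair

Let $\Lambda$ be a set of $k$ orders above one whose largest element is $\nu$. Put $\Sigma=\Lambda\cup\{1-\lambda:\lambda\in\Lambda\}$.

**Lemma 1.** *There is a mutually absolutely continuous pair $(\hat P_0,\hat P_1)$ on at most $k+1$ letters whose Rényi divergences, in both directions, equal those of $(P_0,P_1)$ at every order in $\Lambda$. These $2k$ numbers determine the law of its likelihood ratio $\hat L$. If $|\log L|\le B$, then $|\log\hat L|\le B$.*

The proof is in Appendix A. We call this the *reduced pair* and mark its quantities with a hat. For $\Lambda=\{2,\dots,k+1\}$, it is obtained from the ordinary Gaussian quadrature of $x^{-k}$ times the law of $L$. The function $\hat h$ is a sum of at most $k+1$ exponentials, and $\hat G_n$ is a single integral for every $n$:

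$$
\hat G_n(\gamma)=\frac1{2\pi}\int_{\mathbb R}\frac{\hat h(\frac12+it)^n\,\gamma^{1/2-it}}{1/4+t^2}\,dt .
$$

## IV. Converse and Achievability Bounds via Finitely Many Rényi Divergences

The bounds consist of the reduced version of (2) and an explicit remainder. With $\omega=\pi/(4\nu-2)$, define

$$
\rho(z)=\frac{2d}{\nu(\nu-1)}\prod_{\sigma\in\Sigma}\left|\frac{\sin(\omega(z-\sigma))}{\cos(\omega(z+\sigma-1))}\right|.
\tag{4}
$$

If $|\log L|\le B$, one may instead take

$$
\rho(z)=\frac{2d}{\nu(\nu-1)}\,\frac{B^{2k}}{(2k)!}\prod_{\sigma\in\Sigma}|z-\sigma|.
\tag{5}
$$

Let $M(z)=|\hat h(z)|+|z(z-1)|\rho(z)$ and $n'=2\lfloor n/2\rfloor$. The remainder is

$$
\mathcal R_n(\gamma)=\inf_{\substack{1-\nu<s<\nu\\ T\ge1}}\frac{\gamma^{1-s}}{2\pi}\left[n\int_{-T}^T\rho(s+it)M(s+it)^{n-1}dt+\frac{16\,M(s)^{n-n'}}{T}\int_{-1}^1M(s+it)^{n'}dt\right].
\tag{6}
$$

It is computed from the $2k$ divergences, together with $B$ if (5) is used.

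**Theorem 1.** *Define*

$$
\beta_n^{\pm}(\varepsilon)=\sup_{\gamma>0}\big\{\hat G_n(\gamma)-\gamma\varepsilon\pm\mathcal R_n(\gamma)\big\}.
$$

*Then, for every $n\ge1$ and $\varepsilon\in(0,1)$,*

$$
\beta_n^-(\varepsilon)\le\beta_n(\varepsilon)\le\beta_n^+(\varepsilon).
$$

The proof is in Appendix A. Our main result, proved in Appendix B, is that few orders close the gap.

**Theorem 2.** *Fix $1<\mu<\nu$. Let $\Lambda$ consist of $\nu$ and any $k-1$ distinct orders in $(1,\mu]$. In each of the two cases below,*

$$
\beta_n^+(\varepsilon)-\beta_n^-(\varepsilon)\le\delta\,\beta_n(\varepsilon)\qquad\text{for all }0<\varepsilon\le\tfrac12,
\tag{7}
$$

$$
\beta_n^+(\varepsilon)-\beta_n^-(\varepsilon)\le\delta\,\big(1-\beta_n(\varepsilon)\big)\qquad\text{for all }e^{-nr_\mu}\le\varepsilon<1 .
\tag{8}
$$

*(a) The pair lies in $\mathcal P(\nu,A)$, $\rho$ is given by (4), and*

$$
k\ge C\log\bar n,\qquad \delta=\frac{C}{\log(k/\log\bar n)},
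$$

*where $C$ depends only on $(\mu,\nu,A)$.*

*(b) The pair satisfies $|\log L|\le B$, $\rho$ is given by (5), $\xi\in(0,1)$, and*

$$
k\ge C,\qquad k^{(2-\xi)k}\ge\bar n,\qquad \delta=Ck^{-\xi/3},
$$

*where $C$ depends only on $(\mu,\nu,B,\xi)$.*

**Remark 1.** The optimal error $\hat\beta_n(\varepsilon)$ of the reduced pair also lies between $\beta_n^-(\varepsilon)$ and $\beta_n^+(\varepsilon)$, so it has the same relative accuracy. The proof further gives $\beta_n^+-\beta_n^-\le\delta$ for every $\varepsilon\in(0,1)$. Hence the supremum of $\beta_n^-(\varepsilon)$ over $\Lambda$ equals $\beta_n(\varepsilon)$. Once both are optimised over their orders, our converse is therefore never below (1).

The remainder is useful only when $k$ is large enough relative to $n$. The next theorem, proved in Appendix C, has no such restriction. Let $U_\sigma$, $\sigma\in\Sigma$, be independent and uniform on $(0,1)$, and put

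$$
Y=\prod_{\sigma\in\Sigma}U_\sigma^{-1/\sigma},\qquad\theta=\mathbb E\min\{Y,1\}.
$$

**Theorem 3.** *For every $n\ge1$ and $\varepsilon\in(0,1)$,*

$$
\beta_n(\varepsilon)\ge\theta\,\hat\beta_n(\varepsilon/\theta)\quad\text{if $k$ is odd},\qquad
\beta_n(\varepsilon)\le\theta^{-1}\hat\beta_n(\theta\varepsilon)\quad\text{if $k$ is even}.
$$

*Moreover, $\theta\ge1-\big(2\sum_{\lambda\in\Lambda}(2\lambda-1)^{-2}\big)^{1/2}$. If all the orders are integers, then $\theta\ge1/2$.*

The reduced pair is itself consistent with the data. No converse based on these $2k$ numbers can therefore exceed $\hat\beta_n(\varepsilon)$, and no achievability bound can fall below it. Theorem 3 is optimal up to the factor $\theta$ in each error.

## V. The Number of Divergences Required

One might hope that other divergences would describe the trade-off more economically. Call $\Psi$ a *summary of length $N$* if it maps pairs of distributions to $\mathbb R^N$ and is continuous on the strictly positive pairs over each finite alphabet. Lists of Rényi divergences, finite $f$-divergences and tilted moments are all summaries.

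**Theorem 4.** *In each of the two cases below, the following holds for all sufficiently large $n$. For every summary $\Psi$ of length $N$, the class contains two pairs with the same summary whose optimal errors satisfy*

$$
\beta_n(\varepsilon)\ge\exp(n^{\xi/3})\,\beta_n'(\varepsilon)\qquad\text{for some }\varepsilon\in(0,1/2].
$$

*(a) The class is $\mathcal P(\nu,A)$ with $A\ge A_0$, the length is $N\le c\log n$, and $\xi=1$. Here $A_0$ and $c>0$ depend only on $\nu$.*

*(b) The class is $\{|\log L|\le B\}$ with $B>0$, $\xi\in(0,1)$, and $N\le(1-\xi)\log n/\log\log n$.*

The proof is in Appendix D. Together with Theorem 2(a), this shows that $\Theta(\log n)$ numbers are necessary and sufficient to describe the trade-off to fixed relative accuracy on $\mathcal P(\nu,A)$.

For bounded log-likelihood ratios, Theorem 2(b) applies for large $n$ once $2k\ge(1+\xi)\log n/\log\log n$. There is thus a sharp transition at $\log n/\log\log n$. Above it, Rényi divergences give vanishing relative error. Below it, every summary leaves a superpolynomial uncertainty.

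## VI. Comparison with Existing Bounds

Fix a pair, and choose $\mu<\nu$ and $k=k_n$ with $k_n/\log n\to\infty$. Theorem 2 gives $\beta_n^-/\beta_n\to1$ and $(1-\beta_n^-)/(1-\beta_n)\to1$, uniformly over $e^{-nr_\mu}\le\varepsilon\le1/2$. This range contains the critical rate, whose finite-sample behaviour is left open in [1]. In contrast, the fully optimised converse (1) loses an unbounded factor on each side of that rate.

**Proposition 1.** *Let $\varepsilon=e^{-nr_s}$. There is $c>0$ such that, for all large $n$,*

$$
\frac{\beta_n^{\rm R}(\varepsilon)}{\beta_n(\varepsilon)}\le e^{-cn}\quad\text{if }0<s<1,\qquad
\frac{1-\beta_n^{\rm R}(\varepsilon)}{1-\beta_n(\varepsilon)}\ge c\,n^{1/(2s)}\quad\text{if }1<s<\nu .
$$

*The second statement holds for every converse that uses only upper bounds on the $n$-sample Rényi divergences of orders at least $1/2$, including the envelope of [4].*

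The proof is in Appendix E.

## VII. Conclusion

The looseness of existing Rényi converses comes from using the orders one at a time. Used jointly, logarithmically many of them determine the Neyman–Pearson trade-off to any fixed relative accuracy, and no essentially shorter summary does so.

Some questions remain. We have not shown that the dependence of $k$ on $\delta$ is optimal, and we have not evaluated the constants in Theorem 2, although Theorem 1 is fully explicit. Theorem 4 concerns summaries that serve all levels $\varepsilon$ at once. Finally, (1) remains applicable when only one direction has a finite divergence of order above one, a case we do not treat.

## Appendix A. Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

We use two classical facts.

- Given a probability measure and finitely many integrable functions, some finitely supported probability measure on the same space has the same integrals [19].
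- Suppose that $2m$ continuous functions on a compact interval form a Chebyshev system, meaning that no nontrivial linear combination has $2m$ zeros. Then every finite positive measure on the interval has the same integrals as a positive measure with at most $m$ atoms [11, Chapter II].

The $2k+2$ powers $x^\sigma$, $\sigma\in\Sigma\cup\{0,1\}$, form a Chebyshev system on $(0,\infty)$ by Descartes' rule of signs. Apply the two facts in turn to the law of $L$, working in $[e^{-B},e^B]$ in the bounded case. This gives at most $k+1$ atoms $\ell_i$ with weights $q_i$. Set $\hat P_0(i)=q_i$ and $\hat P_1(i)=q_i\ell_i$.

The difference of two such laws has at most $2k+2$ atoms and annihilates the system. It is therefore zero. ∎

### B. Proof of Theorem 1

We first record an inequality. If $\psi\ge0$ is the Fourier transform of a finite positive measure, then

$$
\int_x^{x+a}\psi(t)\,dt\le2\int_{-a}^a\psi(t)\,dt\qquad(x\in\mathbb R,\ a>0).
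\tag{9}
$$

Indeed, $K(t)=(1-|t|/a)_+$ has a nonnegative Fourier transform, so $\int K(t-y)\psi(t)\,dt$ is largest at $y=0$. It remains to note that $K\ge1/2$ on $[-a/2,a/2]$.

Taylor's formula gives

$$
x^z-1-z(x-1)=z(z-1)\left[\int_0^1y^{z-2}(y-x)_+\,dy+\int_1^\infty y^{z-2}(x-y)_+\,dy\right].
$$

Taking expectations at $x=L$,

$$
h(z)-1=z(z-1)\int_0^\infty y^{z-2}\big(\min\{1,y\}-G_1(y)\big)\,dy.
\tag{10}
$$

The factor in parentheses is nonnegative, so (10) holds at $z=\nu$ and $z=1-\nu$ by Tonelli's theorem. In the strip, $|y^{z-2}|\le y^{\nu-2}+y^{-\nu-1}$. The integral of the modulus is thus at most $d/(\nu(\nu-1))$, and (10) holds throughout the strip.

Let $\Delta=G_1-\hat G_1$ and $\Phi(z)=\int_0^\infty y^{z-2}\Delta(y)\,dy$. The two pairs have the same $d$, so

$$
\hat h(z)-h(z)=z(z-1)\Phi(z),\qquad \int_0^\infty|y^{z-2}\Delta(y)|\,dy\le\frac{2d}{\nu(\nu-1)},\qquad \Phi=0\text{ on }\Sigma .
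\tag{11}
$$

We claim that $|\Phi|\le\rho$ in the open strip.

For (4), the map $z\mapsto\tan(\omega(z-\frac12))$ sends the strip conformally onto the unit disc. The quotient in (4) is the corresponding Blaschke factor with a zero at $\sigma$. For $\sigma\in\{\nu,1-\nu\}$ it has modulus one. The claim follows from the Schwarz lemma.

For (5), $\Delta$ vanishes outside $[e^{-B},e^B]$, so $|\Phi^{(2k)}|\le2dB^{2k}/(\nu(\nu-1))$ on the closed strip. The claim follows from the Hermite–Genocchi formula for the error of polynomial interpolation at $\Sigma$.

In particular, $|h|\le M$ and $|\hat h|\le M$.

Now apply (10) to the two $n$-fold products. For $z=s+it$, the continuous integrable function $x\mapsto e^{(s-1)x}(G_n-\hat G_n)(e^x)$ has Fourier transform $(\hat h(z)^n-h(z)^n)/(z(z-1))$. This transform is continuous and $O(t^{-2})$, so inversion gives

$$
|G_n(\gamma)-\hat G_n(\gamma)|\le\frac{\gamma^{1-s}}{2\pi}\int_{\mathbb R}\frac{|h(z)^n-\hat h(z)^n|}{|z(z-1)|}\,dt .
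$$

For $|t|\le T$, the integrand is at most $n\rho M^{n-1}$. For $|t|>T$, it is at most $(|h|^n+|\hat h|^n)/t^2$.

Since $n'$ is even, (9) applies to $t\mapsto|h(s+it)|^{n'}$. The integral of $|h|^n$ over any unit interval is therefore at most

$$
2M(s)^{n-n'}\int_{-1}^1M(s+it)^{n'}dt,
$$

and the same holds for $\hat h$. Sum over both functions and both half-lines, using $\sum_{j\ge0}(T+j)^{-2}\le2/T$. This yields the second term of (6). Hence

$$
|G_n(\gamma)-\hat G_n(\gamma)|\le\mathcal R_n(\gamma),
\tag{12}
$$

and (2) completes the proof. ∎

## Appendix B. Proof of Theorem 2

In both cases the pair lies in $\mathcal P(\nu,A)$. Constants $c,C>0$ depend only on the parameters in the statement and may change from line to line. Put $I=[1-\mu,\mu]$, $X=\log L$ and $\gamma_s=e^{nm_s}$. Note that $\gamma_s$ is continuous and increasing in $s$.

### A. Estimates for the tilted distributions

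**Lemma 2.** *For $s\in I$, we have $c\le h(s)\le C$, $\;cH\le V_s\le CH$, and $\mathbb E_{W_s}|X-m_s|^3\le CH$.*

*Proof.* By Jensen's inequality, $h\ge1$ outside $(0,1)$. Hence $h(\nu)$ and $h(1-\nu)$ are at most $1+AH$, and convexity gives $h\le1+A$ on $I$. For $s\in(0,1)$, log-convexity at the points $s<1<\nu$ gives $h(s)\ge(1+A)^{-1/(\nu-1)}$.

For $j\in\{2,3\}$ and $s\in I$, comparing the two sides near $0$, $1$ and $\infty$ shows that

$$
x^s|\log x|^j\le C(x^\nu-1)(1-x^{1-\nu})\qquad(x>0).
$$

Thus $\mathbb E_{W_s}|X|^j\le Cd\le CH$, which gives both upper bounds on the moments.

Since $\log h$ vanishes at $0$ and $1$, some $s_0\in[0,1]$ has $V_{s_0}=-8\log h(1/2)\ge8H$. With $X'$ an independent copy of $X$, the function

$$
Q(s)=2h(s)^2V_s=\mathbb E\big[(X-X')^2e^{s(X+X')}\big]
$$

is log-convex. Given $s\in I$, write $s_0$ as a convex combination of $s$ and an endpoint of $I$. The weight $w$ of $s$ is at least $(\mu-1)/(2\mu-1)$. Then $cH\le Q(s_0)\le Q(s)^w(CH)^{1-w}$, so $Q(s)\ge cH$. ∎

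**Lemma 3.** *There is a constant $C_0$ such that, if $nH\ge C_0$ and $s\in I$, each of*

$$
P_1^n(L_n\le\gamma_s/2),\qquad P_1^n(L_n\ge2\gamma_s),\qquad\gamma_sP_0^n(L_n\ge2\gamma_s)
$$

*is at least $c\,\bar n^{-1/2}h(s)^n\gamma_s^{1-s}$.*

*Proof.* Under $W_s^n$, the variable $\log(L_n/\gamma_s)$ is centred, with standard deviation $b=\sqrt{nV_s}$. By Lemma 2 and the Berry–Esseen theorem, its distribution function is within $C/b$ of the Gaussian one. If $b\ge a>1$, each of the intervals $[1,a]$ and $[-a,-1]$ therefore has probability at least

$$
\frac{(a-1)(2\pi e)^{-1/2}-2C}{b}.
$$

Fix $a$ so that the numerator is at least one, and then fix $C_0$ so that $b\ge a$. The claim follows by integrating $dP_1^n/dW_s^n=h(s)^nL_n^{1-s}$ and $dP_0^n/dW_s^n=h(s)^nL_n^{-s}$ over these events. ∎

### B. The size of the remainder

Define

$$
R(\gamma)=\bar n^{-1/2}\min_{s\in I}h(s)^n\gamma^{1-s},\qquad\eta_T=\sup_{s\in I,\ |t|\le T}\rho(s+it).
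$$

Taking $s=1$ and $s=0$ shows that $R(\gamma)\le\bar n^{-1/2}\min\{1,\gamma\}$. We claim that

$$
T\ge1\ \text{ and }\ nT^2\eta_T\le1\qquad\Longrightarrow\qquad\mathcal R_n(\gamma)\le\frac CT\,R(\gamma)\quad\text{for all }\gamma>0.
\tag{13}
$$

Fix $s\in I$, and let $\chi(t)=h(s+it)/h(s)$ be the characteristic function of $X$ under $W_s$. For $z=s+it$ with $|t|\le T$,

$$
M(z)\le|h(z)|+2|z(z-1)|\rho(z)\le h(s)\Big(|\chi(t)|+\frac Cn\Big)\le h(s)\exp\Big(\frac{|\chi(t)|^2-1}2+\frac Cn\Big).
$$

Hence $M(s)\le C$, and both $M(z)^{n-1}$ and $M(z)^{n'}$ are at most $Ch(s)^n\psi(t)$, where

$$
\psi(t)=\exp\big(n(|\chi(t)|^2-1)/2\big).
$$

This is the characteristic function of a compound Poisson law, so it satisfies (9).

With $X,X'$ independent under $W_s$, Lemma 2 gives

$$
1-|\chi(t)|^2=\mathbb E_{W_s^2}\big[1-\cos t(X-X')\big]\ge V_st^2-CH|t|^3\ge cHt^2
$$

for $|t|\le t_0$, where $t_0>0$ is a constant. Thus $\int_{-t_0}^{t_0}\psi\le C\bar n^{-1/2}$. By (9), the integral of $\psi$ over every unit interval is also at most $C\bar n^{-1/2}$. The bracket in (6) is therefore at most $C(nT\eta_T+1/T)\,h(s)^n\bar n^{-1/2}$, which proves (13).

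It remains to choose $T$.

*Case (a).* For $s,\sigma\in I$ and $z=s+it$,

$$
1-\left|\frac{\sin(\omega(z-\sigma))}{\cos(\omega(z+\sigma-1))}\right|^2
=\frac{\cos(\omega(2s-1))\cos(\omega(2\sigma-1))}{\cos^2(\omega(s+\sigma-1))+\sinh^2(\omega t)}\ge c\,e^{-2\omega|t|},
$$

because $\omega(2\mu-1)<\pi/2$. Since $2k-2$ points of $\Sigma$ lie in $I$, we obtain $\eta_T\le CH\exp(-cke^{-2\omega T})$.

Put $\kappa=k/\log\bar n$ and $T=(\log\kappa)/(4\omega)$. For large $\kappa$,

$$
n\eta_T\le C\bar n^{\,1-c\sqrt\kappa}\le C\,2^{1-c\sqrt\kappa},
$$

so the hypothesis of (13) holds.

*Case (b).* Put $T=k^{\xi/3}$. Since $(2k)!\ge(2k/e)^{2k}$,

$$
\eta_T\le CH\Big(\frac{eB(T+2\nu)}{2k}\Big)^{2k}.
$$

Using $nH\le k^{(2-\xi)k}$, we get $nT^2\eta_T\le C^kk^{-\xi k/3}\le1$ for large $k$.

In either case, write $F(\gamma)=G_n(\gamma)-\gamma\varepsilon$ and $\beta=\beta_n(\varepsilon)=\sup F$. By (12) and (13), with $\delta_0=C/T$,

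$$
\sup_\gamma(F-\delta_0R)\le\beta_n^-(\varepsilon)\le\beta_n^+(\varepsilon)\le\sup_\gamma(F+\delta_0R).
\tag{14}
$$

Enlarging the constant in the theorem makes $\delta_0$ as small as needed. Since $R\le1$, (14) already gives the additive bound in Remark 1.

### C. Proof of (7)

Let $\varepsilon\le1/2$. We show that

$$
R(\gamma)\le C\beta+C\,P_1^n(L_n\le\gamma/2)\qquad\text{for all }\gamma>0.
\tag{15}
$$

By (3) and Lemma 2, $r_{1-\mu}\ge cH$. Enlarge $C_0$ so that $nH\ge C_0$ implies $e^{-nr_{1-\mu}}\le1/4$.

Suppose first that $nH<C_0$. Hölder's inequality gives $1-\varepsilon\le\beta^{(\nu-1)/\nu}h(1-\nu)^{n/\nu}$, and $h(1-\nu)^n\le e^{AC_0}$. Hence $\beta\ge c\ge cR(\gamma)$.

If $nH\ge C_0$, there are three ranges.

- For $\gamma_{1-\mu}\le\gamma\le\gamma_1$, write $\gamma=\gamma_s$ and apply Lemma 3.
- For $\gamma>\gamma_1$, apply Lemma 3 at $s=1$ and use $R\le\bar n^{-1/2}$.
- For $\gamma<\gamma_{1-\mu}$, take $s=1-\mu$. Then $h(s)^n\gamma^{-s}\le e^{-nr_s}\le1/4$. This gives $R(\gamma)\le\gamma/4$ and, by Markov's inequality, $P_0^n(L_n\le\gamma)\le1/4$. Therefore $\beta\ge F(\gamma)\ge3\gamma/4-\gamma/2\ge R(\gamma)$.

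This proves (15).

For $0\le a\le1/2$ and $x>0$,

$$
\begin{aligned}
\min\{x,\gamma\}+ax\mathbf 1\{x\le\gamma/2\}&\le\min\{(1+a)x,\gamma\},\\
\min\{x,\gamma\}-ax\mathbf 1\{x\le\gamma/2\}&\ge\min\{(1-a)x,\gamma\}.
\end{aligned}
$$

Rescaling $\gamma$ in (2) gives $\sup_\gamma\{\mathbb E\min\{(1\pm a)L_n,\gamma\}-\gamma\varepsilon\}=(1\pm a)\beta$. Take $a=C\delta_0$, with $C$ from (15). The two outer terms of (14) then lie in $[(1-2a)\beta,(1+2a)\beta]$, which proves (7).

### D. Proof of (8)

Let $\varepsilon\ge e^{-nr_\mu}$. We have

$$
1-F(\gamma)=\gamma\varepsilon+\mathbb E(L_n-\gamma)_+\ge\gamma\varepsilon+\tfrac12P_1^n(L_n\ge2\gamma).
$$

We show that $R\le C(1-F)$.

If $nH<C_0$, then $r_\mu\le CH$ gives $\varepsilon\ge c$, so $R(\gamma)\le\gamma\le C\gamma\varepsilon$. Otherwise there are again three ranges.

- For $\gamma_1\le\gamma\le\gamma_\mu$, write $\gamma=\gamma_s$ and apply Lemma 3.
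- For $\gamma<\gamma_1$, apply Lemma 3 at $s=1$ and use $R\le\bar n^{-1/2}$.
- For $\gamma>\gamma_\mu$, we have $R(\gamma)\le\gamma\,h(\mu)^n\gamma_\mu^{-\mu}=\gamma e^{-nr_\mu}\le\gamma\varepsilon$.

Since $\inf(1-F)=1-\beta$, (14) places both $1-\beta_n^+(\varepsilon)$ and $1-\beta_n^-(\varepsilon)$ between $(1-C\delta_0)(1-\beta)$ and $(1+C\delta_0)(1-\beta)$. ∎

## Appendix C. Proof of Theorem 3

Let $\mathcal S_j$ be the set of continuous functions $f$ on $(0,\infty)$ for which there are no points $y_0<\dots<y_j$ with $(-1)^if(y_i)>0$ for all $i$. Thus $\mathcal S_0$ consists of the nonpositive functions.

The function $\Delta=G_1-\hat G_1$ lies in $\mathcal S_{2k}$. Indeed, outside the convex hull of the atoms of $\hat L$ we have $\hat G_1(y)=\min\{1,y\}$, so $\Delta\le0$ there. On each of the at most $k$ closed intervals between consecutive atoms, $\hat G_1$ is affine and so $\Delta$ is concave. Among any $k+1$ points where $\Delta>0$, two share such an interval, and $\Delta$ cannot be negative between them.

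For $\sigma\in\Sigma$ and bounded continuous $f$, define $K_\sigma f(\gamma)=\mathbb E[U_\sigma^{-1/\sigma}f(\gamma U_\sigma^{1/\sigma})]$. Suppose that $\int_0^\infty y^{\sigma-2}f(y)\,dy$ converges absolutely and equals zero. For either sign of $\sigma$, a change of variables gives

$$
\sigma^{-1}K_\sigma f(\gamma)=\gamma^{1-\sigma}\int_0^\gamma y^{\sigma-2}f(y)\,dy=-\gamma^{1-\sigma}\int_\gamma^\infty y^{\sigma-2}f(y)\,dy .
\tag{16}
$$

This has two consequences.

First, if $f\in\mathcal S_j$ with $j\ge1$, then $\sigma^{-1}K_\sigma f\in\mathcal S_{j-1}$. The first integral in (16) vanishes at $0$ and at $\infty$. If it had alternating signs at $j$ points, starting with a positive sign, the mean value theorem would give $j+1$ such points for $f$.

Second, suppose that $\tau\ne\sigma$ and that $y^{\tau-2}f$ is integrable. Then

$$
\int_0^\infty\gamma^{\tau-2}K_\sigma f(\gamma)\,d\gamma=\frac{\sigma}{\sigma-\tau}\int_0^\infty y^{\tau-2}f(y)\,dy,
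$$

with absolute convergence. This follows from Fubini's theorem, using the first form of (16) if $\tau<\sigma$ and the second if $\tau>\sigma$. So the other vanishing moments are preserved.

By (11), we may apply all $2k$ operators to $\Delta$ in turn and end in $\mathcal S_0$. The product of the elements of $\Sigma$ has sign $(-1)^k$. Hence, with $Y$ independent of the observations,

$$
(-1)^{k+1}\big[\mathbb E\min\{LY,\gamma\}-\mathbb E\min\{\hat LY,\gamma\}\big]=(-1)^{k+1}\,\mathbb E[Y\Delta(\gamma/Y)]\ge0 .
$$

This holds for every $\gamma$, so it persists when $L$ and $\hat L$ are multiplied by a common independent positive factor. Replacing one observation at a time, it holds for $L_n$ and $\hat L_n$.

For $z$ imaginary or in $[0,1]$,

$$
\mathbb EY^z=\prod_{\lambda\in\Lambda}\frac{\lambda(\lambda-1)}{(\lambda-z)(\lambda-1+z)}.
\tag{17}
$$

In particular, $\mathbb EY=1$. Jensen's inequality and the bound $\min\{xy,\gamma\}\ge\min\{y,1\}\min\{x,\gamma\}$ give

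$$
\theta G_n(\gamma)\le\mathbb E\min\{L_nY,\gamma\}\le G_n(\gamma),
$$

and likewise for the reduced pair. Thus $G_n\ge\theta\hat G_n$ for odd $k$, and $\hat G_n\ge\theta G_n$ for even $k$. Both bounds now follow from (2).

By the Cauchy–Schwarz inequality, $1-\theta=\frac12\mathbb E|Y-1|\le(1-(\mathbb E\sqrt Y)^2)^{1/2}$. By (17), $\mathbb E\sqrt Y=\prod_\lambda(1-(2\lambda-1)^{-2})$. This gives the first estimate of $\theta$.

Adding an order multiplies $Y$ by an independent factor of mean one, which can only decrease $\theta$. For $\Lambda=\{2,\dots,m\}$ and $m\to\infty$, (17) converges on the imaginary axis to $\Gamma(1+z)\Gamma(2-z)$. Hence $Y$ converges in law to a ratio of independent Gamma variables of shapes $1$ and $2$, whose tail is $(1+y)^{-2}$. For integer orders, therefore, $\theta\ge\int_0^1(1+y)^{-2}dy=1/2$. ∎

## Appendix D. Proof of Theorem 4

Constants here depend only on $\nu$ in case (a), and only on $B$ in case (b).

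*Two pairs with the same summary.* Let $J=\lceil N/2\rceil+1$ and take the alphabet $\{-J,\dots,J\}$. In case (a), set $\tau=1$ and $w_j=e^{-\nu|j|}$. In case (b), set $\tau=B/J$ and $w_j=1$. Let $q$ be the probability vector proportional to $e^{-j\tau/2}w_j$. By symmetry, $\sum_jq_je^{j\tau}=1$.

The set

$$
\Big\{u\in\mathbb R^{2J+1}:\ \sum_ju_j=\sum_ju_je^{j\tau}=0,\ \ \max_j|u_j|/q_j=\tfrac12\Big\}
$$

is a sphere in a normed space of dimension $2J-1\ge N+1$. Each of its points defines a strictly positive pair

$$
P_0^u(j)=q_j+u_j,\qquad P_1^u(j)=e^{j\tau}P_0^u(j).
$$

By the Borsuk–Ulam theorem, there is a point $u$ such that the pairs indexed by $u$ and $-u$ have the same summary.

Both pairs belong to the required class and have $H\ge c$. In case (a), $h(\nu)$ and $h(1-\nu)$ are at most $\frac32\sum_je^{-|j|/2}$, and the letter $1$ has probability at least $c$. In case (b), $|\log L|\le B$, and the letters with $|j|\ge J/2$ have total probability at least $c$.

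*The pairs differ at some order.* Since $\min_jq_j\ge C^{-J}$, the polynomial $p(y)=\sum_ju_jy^{j+J}$ has a coefficient of modulus at least $C^{-J}$. The interval $[e^{\tau/4},e^{3\tau/4}]$ has length at least $\tau/2$. Lagrange interpolation at $2J+1$ equally spaced points of this interval bounds each coefficient by

$$
\max|p|\cdot\sum_{i=0}^{2J}\frac{(1+e^\tau)^{2J}}{i!\,(2J-i)!\,(\tau/(4J))^{2J}}\le(C/\tau)^{2J}\max|p|,
$$

where the maximum is over the interval.

Now $h^u(s)-h^{-u}(s)=2e^{-sJ\tau}p(e^{s\tau})$. After exchanging $u$ and $-u$ if necessary, some $s\in[1/4,3/4]$ therefore satisfies

$$
h^u(s)-h^{-u}(s)\ge(\tau/C)^{2J}\ge n^{-1+\xi/2}.
\tag{18}
$$

The last inequality holds for large $n$ by the assumption on $N$.

*The optimal errors differ.* For the pair indexed by $u$, consider the Neyman–Pearson test that rejects when $L_n>\gamma_s$, and let $\varepsilon$ be its Type I error. Markov's inequality gives $\varepsilon\le e^{-nr_s}$. This is at most $1/2$ for large $n$, since $r_s\ge cH$. Lemma 3 bounds both errors of this test from below and gives

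$$
\beta_n(\varepsilon)^s\varepsilon^{1-s}\ge c\,n^{-1/2}h^u(s)^n .
$$

For the pair indexed by $-u$, we have $G_n(\gamma)\le h^{-u}(s)^n\gamma^{1-s}$. Only values with $\gamma^s<h^{-u}(s)^n/\varepsilon$ can give a positive term in (2), so

$$
\beta_n'(\varepsilon)^s\varepsilon^{1-s}\le h^{-u}(s)^n .
$$

Since $h^{-u}(s)\le1$, (18) yields

$$
\big(\beta_n(\varepsilon)/\beta_n'(\varepsilon)\big)^s\ge c\,n^{-1/2}\big(1+n^{-1+\xi/2}\big)^n\ge\exp(n^{\xi/3})
$$

for large $n$. As $s<1$, the theorem follows. ∎

## Appendix E. Proof of Proposition 1

Write $D=D(P_1\|P_0)$.

*Case $0<s<1$.* Here $\varepsilon e^{nD_\lambda(P_1\|P_0)}\ge1$ for every $\lambda>1$, so the first expression in (1) is nonpositive. The second is at most $e^{-nD_\lambda(P_0\|P_1)}\le e^{-nE_0}$.

By Hoeffding's theorem [2] (see [5] for general alphabets), $\beta_n(\varepsilon)=e^{-nE_s+o(n)}$. Finally, $E_s<E_0$ because $dE_s/ds=(s-1)V_s<0$.

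*Case $1<s<\nu$.* By [6, Lemma 1], $1-\beta_n(\varepsilon)\le Cn^{-1/(2s)}e^{-nE_s}$. Put $p=e^{-nE_s}/2$, so that $p\to0$ and $p\ge\varepsilon$ for large $n$. Testing $\mathrm{Bern}(\varepsilon)$ against $\mathrm{Bern}(p)$ at level $\varepsilon$ has Type II error $1-p$.

The bound (1) decreases as the divergences increase. It therefore suffices to show that, for large $n$, no Rényi divergence of order $\lambda\ge1/2$ of this binary pair exceeds that of $(P_0^n,P_1^n)$.

We have $D_\lambda(\mathrm{Bern}(\varepsilon)\|\mathrm{Bern}(p))\le-\log(1-p)\to0$ for all $\lambda$. In the other direction, orders $\lambda\le1$ give at most $p\log(1/\varepsilon)\to0$. The corresponding divergences of the product pair are at least $nD_{1/2}(P_0\|P_1)\to\infty$.

It remains to treat $D_\lambda(\mathrm{Bern}(p)\|\mathrm{Bern}(\varepsilon))$ for $\lambda>1$. This is at most $(\lambda-1)^{-1}\log(1+p^\lambda\varepsilon^{1-\lambda})$. Convexity gives $\log h(\lambda)\ge\lambda m_s-r_s$, and hence $p^\lambda\varepsilon^{1-\lambda}\le h(\lambda)^n/2$. Let $\lambda_n=1+(\log2)/(nD)$.

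- For $\lambda\ge\lambda_n$, we have $h(\lambda)^n\ge2$, so $1+p^\lambda\varepsilon^{1-\lambda}\le h(\lambda)^n$, as required.
- At $\lambda=\lambda_n$, we have $p^\lambda\varepsilon^{1-\lambda}\le p\,2^{r_s/D}\le1$ for large $n$, so the binary divergence is at most $nD$. Monotonicity in the order then covers $1<\lambda<\lambda_n$. ∎
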